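\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled]{algorithm2e}
\usepackage{enumitem}
\setenumerate{noitemsep,topsep=0pt,parsep=1pt,partopsep=1pt,rightmargin=2em}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ba}{\bar{\alpha}}
\renewcommand{\arraystretch}{1.4}

\title{Learning Subadditive Valuations from Pairwise Comparisons:\\
Tight Bounds for Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is easier to say which of two bundles is better than to put a number on either, so it is natural to learn valuation functions from pairwise comparisons. Under arbitrary distributions over bundles of $n$ items, subadditive and XOS valuations can be learned in this way only on pairs whose values differ by a factor of about $\sqrt n$.

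We determine what is possible when the items appear independently, with arbitrary unknown probabilities. Suppose the learner must order the pairs whose values differ by more than a constant factor $\alpha$, with error $\epsilon$. We show that the optimal number of comparisons grows as $n^r$, where, as $\epsilon\to0$,
\[
r\sim\frac{\log\log(1/\epsilon)}{\log\alpha}\ \text{ for XOS functions},\qquad
r\sim\frac{\log\log(1/\epsilon)}{\log\lfloor\alpha\rfloor}\ \text{ for subadditive functions}.
\]
For fixed $\epsilon$ our algorithm runs in time $n^{O(r)}$. It needs no Lipschitz or boundedness assumption. In particular, all monotone subadditive functions can be learned with $\alpha=2$, and no smaller factor is achievable with polynomially many comparisons. For the uniform distribution we also learn all such functions within a constant factor in time polynomial in both $n$ and $1/\epsilon$, and we answer a question of Balcan, Vitercik, and White on additive separation.
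\end{abstract}

\section{Introduction}

A seller who knows how customers rank bundles of goods can decide what to package together and what to stock. Numerical values are hard to elicit, and so Balcan, Vitercik, and White \cite{BVW} proposed learning a valuation function from comparisons alone. The learner sees random bundles and may ask which of two bundles is worth more. It must then order new pairs of bundles whose values differ by more than a factor $\alpha$, called the \emph{separation}. For XOS and subadditive functions, the two broadest standard classes of valuations without complements, they showed that the best separation over arbitrary distributions is $\tilde\Theta(\sqrt n)$.

To obtain a guarantee that does not degrade with $n$, one must restrict the distribution. The standard assumption, going back to Balcan and Harvey \cite{BH}, is that items appear independently. The known algorithms for this setting either require submodularity or give only additive guarantees for bounded XOS functions. Most of them approximate the valuation by a constant, a function of few items, or a low-degree polynomial. This cannot work for subadditive functions: adding one to an arbitrary monotone Boolean function makes it subadditive. We show that this obstruction costs exactly a factor of two in the separation, and we find the cost of learning at every separation beyond it.

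\subsection{Our Results}

To treat both classes at once, let $\ba=\alpha$ for XOS functions and $\ba=\lfloor\alpha\rfloor$ for subadditive functions. Our main result, proved in Section~\ref{sec:optimal}, is that whenever $\ba>1$, the number of comparisons needed to reach error $\epsilon$ under product distributions grows as $n^r$ with
\[
\log_{\ba}\log\tfrac1\epsilon-O_\alpha\!\left(\log\log\log\tfrac1\epsilon\right)\ \le\ r\ \le\ \log_{\ba}\log\tfrac1\epsilon+O_\alpha(1).
\]
The algorithm does not know the distribution. The lower bound holds even for algorithms that know it and may compare any sets they like. For subadditive functions and $\alpha<2$, the number of comparisons is $2^{\Omega(n^{1/4})}$ already at constant error. To our knowledge, no constant separation was previously known for either class without a Lipschitz assumption, even under the uniform distribution.

The optimal algorithm compares sets of its own choosing, and its leading constant is an enormous function of $\epsilon$. Call an algorithm \emph{passive} if it compares only sampled sets. A passive algorithm achieves the same exponent if computation is free. In Section~\ref{sec:framework} we also give a simple passive algorithm that runs in time $n^{O_\alpha(\log(1/\epsilon))}$. Table~\ref{tab:product} collects these results.

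\begin{table}[h]
\centering
\begin{tabular}{|l||l|l|l|}
\hline
\textbf{Function Class}&\textbf{Separation}&\textbf{Comparisons}&\textbf{Passive Time}\\ \hline\hline
XOS&$\alpha>1$&$n^{(1\pm o(1))\log_\alpha\log(1/\epsilon)}$&$n^{O_\alpha(\log(1/\epsilon))}$\\ \hline
Subadditive&$\alpha\ge2$&$n^{(1\pm o(1))\log_{\lfloor\alpha\rfloor}\log(1/\epsilon)}$&$n^{O(\log(1/\epsilon))}$\\ \hline
Subadditive&$\alpha<2$&$2^{\Omega(n^{1/4})}$&$2^{\Omega(n^{1/4})}$\\ \hline
\end{tabular}
\caption{Arbitrary product distributions. Factors independent of $n$ are omitted, and $o(1)$ refers to $\epsilon\to0$ with $\alpha$ fixed.}\label{tab:product}
\end{table}

The lower bound rules out every constant separation in time $\mathrm{poly}(n,1/\epsilon)$. In Section~\ref{sec:uniform} we show that the uniform distribution is easier: there, subadditive functions can be learned with separation $7$ in fully polynomial time. We also reach separation $2$ for subadditive functions, and $1+\gamma$ for XOS functions, in time nearly linear in $n$ and quasi-polynomial in $1/\epsilon$; see Table~\ref{tab:uniform}.

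\begin{table}[h]
\centering
\begin{tabular}{|l||l|l|}
\hline
\textbf{Function Class}&\textbf{Separation}&\textbf{Sample Complexity}\\ \hline\hline
Subadditive&$7$&$\mathrm{poly}(1/\epsilon)\log n$\\ \hline
Subadditive&$2$&$2^{O(\log^2(1/\epsilon))}\log n$\\ \hline
XOS&$1+\gamma$&$2^{O(\gamma^{-2}\log^2(1/\gamma\epsilon))}\log n$\\ \hline
XOS with range in $[0,1]$&additive $\beta$&$2^{O(\beta^{-2}\log^2(1/\beta\epsilon))}\log n$\\ \hline
\end{tabular}
\caption{The uniform distribution. All algorithms are passive, and their running time is $n$ times a bound of the same form.}\label{tab:uniform}
\end{table}

For additive separation $\beta$, the sample bounds in \cite{BVW} for XOS and monotone submodular functions have the form $n^{\mathrm{poly}(1/\beta,1/\epsilon)}$, and that paper asks whether they can be improved. The last row of Table~\ref{tab:uniform} answers this question.

\subsection{Our Techniques}

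The landmark method of \cite{BVW} reduces the problem to separating the sets of value at most $a$ from the sets of value above $\alpha a$. We do not try to approximate the valuation or its level sets. Instead we \emph{thin} a set, keeping each item with probability $1/\ba$, and consider the probability that its value still exceeds $a$. This probability is zero on the low sets and bounded away from zero on the high sets. Under a product distribution, thinning damps high-degree terms, so a polynomial of degree $O(\log(1/\epsilon))$ separates the two families.

The optimal exponent is exponentially smaller. The reason is that a fixed group of $j$ items survives thinning with probability only $\ba^{-j}$. If the interactions among different $j$-tuples were independent, their total effect on the thinned function would be noticeable only with probability $\exp(-\Omega(\ba^{j}))$. They are not independent. However, an entropy argument shows that they become nearly so once we condition on a bounded number of statistics of order $j-1$. Descending in $j$, we find that the thinned function is nearly determined by boundedly many polynomials of degree about $\log_{\ba}\log(1/\epsilon)$.

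The lower bound uses the same tail inequality. The hard valuations are the chromatic number (subadditive) and the fractional chromatic number (XOS) of the subhypergraph that a bundle induces in a random hypergraph. The difference between these two numbers explains the floor in $\lfloor\alpha\rfloor$.

\subsection{Related Work}

Balcan and Harvey \cite{BH} introduced the PMAC model, in which values are observed and must be predicted within a multiplicative factor on most sets. Under product distributions they obtained a constant factor for Lipschitz submodular functions. For XOS and subadditive functions under arbitrary distributions the best factor is $\tilde\Theta(\sqrt n)$ \cite{BCIW,Sketch}. Concentration inequalities of Talagrand and Schechtman \cite{Tal,Sch} confine a subadditive function of independent items to a constant-factor range when single items have negligible value.

Under the uniform distribution, Feldman and Vondr\'ak \cite{FV13} PMAC-learn submodular functions with factor $1+\gamma$ in time $2^{\mathrm{poly}(1/\gamma\epsilon)}\mathrm{poly}(n)$, and learn XOS functions with additive error. For monotone functions, Corollary~\ref{cor:pmac} extends their multiplicative guarantee to XOS functions and makes the dependence on $1/\epsilon$ quasi-polynomial. Noise operators and low-degree approximation were used for additive learning of valuations in \cite{CKKL,FV15}.

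Several of our tools come from elsewhere. Algorithm~\ref{alg:landmarks} is a variant of the algorithm of \cite{BVW}. Thinning as an operator between biased cubes appears in \cite{ABGM}. Lemma~\ref{lem:read} is a weighted form of the read-$k$ tail bound \cite{GLSS}. Claim~\ref{claim:descend} is a finite version of the conditional independence behind Aldous's representation of exchangeable arrays \cite{Ald}, in the spirit of hypergraph regularization by sampling \cite{Tao}. The hard instances adapt Erd\H{o}s's random construction of hypergraphs that are not two-colorable \cite{Erd}. Theorem~\ref{thm:uniform} uses Friedgut's junta argument \cite{Fri} at a well-chosen bias, as Dinur and Friedgut \cite{DF} did for intersecting families.

\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorial Functions}

Every valuation $f:2^{[n]}\to\R_{\ge0}$ in this paper is monotone and has $f(\emptyset)=0$. We write $\log$ for $\log_2$.

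\noindent\textbf{Subadditive functions.} These satisfy $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$.

\noindent\textbf{XOS functions.} These have the form $f(S)=\max_w\sum_{i\in S}w_i$, where $w$ ranges over a finite set of nonnegative vectors. Monotone submodular functions are XOS, and XOS functions are subadditive.

\subsection{Learning Model}

Sets are drawn from a product distribution $\D$ that includes item $i$ with unknown probability $p_i$. Given two sets $S$ and $S'$, the comparison oracle reports whether $f(S)\le f(S')$.

\begin{definition}[learning with separation $\alpha$]
A \emph{comparator} takes two sets and names one of them. It \emph{errs} if the value of one set exceeds $\alpha$ times the value of the other and it names the set of smaller value. An algorithm learns a class with separation $\alpha\ge1$ if, for every $f$ in the class, with probability at least $1-\delta$ it outputs a comparator that errs on independent $S,S'\sim\D$ with probability at most $\epsilon$.
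\end{definition}

This is the model of \cite{BVW}, stated symmetrically and with a strict inequality. We assume $\epsilon\le1/16$ and state upper bounds for constant $\delta$. In general they grow by a factor $\mathrm{polylog}(1/\delta)$.

\subsection{Probabilistic Tools}

Identify $S$ with its indicator vector $x$, and let $\chi_A=\prod_{i\in A}(x_i-p_i)$. Every function has a unique expansion $h=\sum_A\hat h(A)\chi_A$, and its terms are orthogonal under $\D$. The \emph{mass} of $h$ on $A$ is $\mu_A(h)=\hat h(A)^2\,\E[\chi_A^2]$, so that $\sum_A\mu_A(h)=\E[h^2]$.

Let $S_\rho$ be obtained from $S$ by keeping each item independently with probability $\rho$, and define $T_\rho u(S)=\E[u(S_\rho)]$. Then $T_\sigma T_\tau=T_{\sigma\tau}$. We write $\mu^\rho_A$ for the masses under the product distribution with marginals $\rho p_i$. The next two lemmas are proved in Appendix~\ref{app:prelim}.

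\begin{lemma}\label{lem:damp}
For all $u$ and $A$, we have $\mu_A(T_\rho u)\le\rho^{|A|}\mu^\rho_A(u)$.
\end{lemma}

\begin{lemma}\label{lem:read}
Let $\xi_1,\dots,\xi_N$ be independent random variables with finite ranges. Let $F=\E_B[Z_B]$, where $B$ ranges over a finite probability space and $Z_B\in[0,1]$ is a function of $(\xi_i)_{i\in I(B)}$. Suppose that $\Pr_B[i\in I(B)]\le\pi$ for every $i$. Then for $\lambda>0$, each of the events $F\ge\E F+\lambda$ and $F\le\E F-\lambda$ has probability at most $\exp(-2\lambda^2/\pi)$.
\end{lemma}

We also use standard VC bounds. Over a class of events of VC dimension $D$, the expected largest gap between true and empirical probability on $M$ samples is $O(\sqrt{D/M})$. The class of all Boolean functions of $N$ polynomial threshold functions of degree $r$ has VC dimension $O_{N,r}(n^r)$.

\section{General Framework for Learning by Thinning}\label{sec:framework}

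For $0\le a<b$, the \emph{threshold problem} $[a,b]$ gives a set the label $0$ if its value is at most $a$, the label $1$ if its value is at least $b$, and no label otherwise. The error of a classifier is the probability that $S\sim\D$ has a label and the classifier gets it wrong. An \emph{$\eta$-threshold learner} is an algorithm that, whenever $b>\alpha a$, returns a classifier of error at most $\eta$ with probability at least $1/2$.

\medskip\noindent\textbf{High Level Description of the Algorithm.}
We take evenly spaced members of a sorted sample as landmarks. Any two landmarks with different values define a threshold problem whose labels can be found by comparisons. We cannot tell which of these problems have $b>\alpha a$, so we attempt all of them, test the results, and keep the narrowest ones that were solved.

\begin{algorithm}[h]
\KwIn{Samples from $\D$, a comparison oracle, and an $\eta$-threshold learner}
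\KwOut{A comparator}
\begin{enumerate}
\item Sort $mM$ samples, where $M=O(m\log\frac1\delta)$. Keep every $M$-th as a landmark.
\item For all landmark values $a<b$, run the threshold learner on $[a,b]$ independently $O(\log\frac m\delta)$ times. Estimate each error to within $\eta$ on fresh samples.
\item \emph{Accept} $[a,b]$ if one of its classifiers has estimated error at most $2\eta$. Call that classifier $h_{ab}$.
\item \emph{Keep} the accepted intervals that properly contain no accepted interval, and let $\psi$ be the sum of their classifiers.
\item On input $(S,S')$, name a set on which $\psi$ is largest.
\end{enumerate}
\caption{Building a comparator from a threshold learner.}\label{alg:landmarks}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
With $m=\lceil16/\epsilon\rceil$ and $\eta=\epsilon/(6m^2)$, Algorithm~\ref{alg:landmarks} learns with separation $\alpha$. It is passive if the threshold learner is.
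\end{theorem}

\begin{proof}
The landmark values cut the real line into open intervals, which we call gaps. Each gap contains less than a $1/m$ fraction of the sampled values. By uniform convergence and Hoeffding's inequality, the following all hold with probability $1-\delta$: each gap contains $f(S)$ with probability at most $2/m$; every landmark interval with $b>\alpha a$ is accepted; and every accepted classifier has error at most $3\eta$.

Draw $S,S'\sim\D$. Let $a^*$ be the smallest landmark value that is at least $f(S)$, or $+\infty$ if there is none. Let $b^*$ be the largest that is at most $f(S')$, or $-\infty$. Given $S'$, the event $f(S)<f(S')/\alpha\le a^*$ confines $f(S)$ to one gap. Given $S$, the event $b^*\le\alpha a^*<f(S')$ confines $f(S')$ to one gap. Outside these events, $\alpha f(S)<f(S')$ implies $\alpha a^*<b^*$. Over both orders of the pair, the excluded events have probability at most $8/m\le\epsilon/2$. There are at most $m^2/2$ kept classifiers, so the probability that one of them errs on $S$ or $S'$ is at most $3m^2\eta=\epsilon/2$.

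Suppose that none of this happens and that $\alpha f(S)<f(S')$. Then $[a^*,b^*]$ is accepted, so it contains a kept interval. The classifier of that interval is $0$ on $S$ and $1$ on $S'$. If some kept $h_{ab}$ were $1$ on $S$ and $0$ on $S'$, then $a<f(S)\le a^*$ and $b^*\le f(S')<b$, so $[a,b]$ would not have been kept. Hence $\psi(S)<\psi(S')$.
\end{proof}

From now on $\eta$ has the value in Theorem~\ref{thm:reduction} unless stated otherwise. When $\ba>1$, set
\[
\rho=1/\ba,\qquad\kappa=\rho(1-\rho)/4.
\]
Our algorithms for general product distributions use only the following property of the two classes.

\begin{lemma}\label{lem:gap}
Let $b>\alpha a$ and $u=\one[f>a]$. Then $T_\rho u=0$ on the sets with label $0$, and $T_\rho u\ge\kappa$ on the sets with label $1$.
\end{lemma}

\begin{proof}
The first statement is monotonicity. For the second, since $\rho b>a$, it suffices to show that $\Pr[f(S_\rho)\ge\rho f(S)]\ge\kappa$ for every $S$.

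If $f$ is subadditive, assign the items of $S$ independently and uniformly to $\ba$ parts. Each part is distributed as $S_\rho$, and some part has value at least $\rho f(S)$. So the probability is at least $\rho$.

If $f$ is XOS, let $w$ attain the maximum at $S$, and let $Y=\sum_{i\in S_\rho}w_i-\rho f(S)$. It suffices to show $\Pr[Y\ge0]\ge\kappa$, and we may assume $\E Y^2>0$. We have $\E Y=0$, and expanding the fourth power gives $\E Y^4\le(\E Y^2)^2/(\rho(1-\rho))$. By the H\"older and Cauchy--Schwarz inequalities,
\[
\rho(1-\rho)\,\E Y^2\le\frac{(\E Y^2)^3}{\E Y^4}\le(\E|Y|)^2=4\big(\E\max(Y,0)\big)^2\le4\,\E Y^2\cdot\Pr[Y>0].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:passive}
Let $\ba>1$. Under every product distribution, a passive algorithm learns the class with separation $\alpha$ in time $n^{O(d)}\mathrm{poly}(1/\epsilon)$, where $d=\log_{\ba}\frac1{\kappa\epsilon}$.
\end{theorem}

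\begin{proof}
Define the \emph{loss} of a polynomial $P$ at $S$ to be $\max(P(S),0)$ if the label is $0$, $\max(1-P(S),0)$ if the label is $1$, and zero if there is no label. By Lemma~\ref{lem:gap}, the loss of $P/\kappa$ is at most $|P-T_\rho u|/\kappa$ everywhere. Let $P$ be the part of $T_\rho u$ of degree at most $d'$. Lemma~\ref{lem:damp} gives $\E(P-T_\rho u)^2\le\rho^{d'}$. So $P/\kappa$ has expected loss at most $\eta/16$ for some $d'=O(d)$. Now apply Claim~\ref{claim:lp} and Theorem~\ref{thm:reduction}.
\end{proof}

\begin{claim}\label{claim:lp}
Suppose that the span of $D$ given monomials contains a polynomial of expected loss at most $\eta/16$. Then from $O(D/\eta^2)$ samples, linear programming finds a classifier of error at most $\eta$ with probability at least $2/3$.
\end{claim}

\begin{proof}
Let $P$ minimize the empirical loss, and output $\one[P\ge1/2]$. By Markov's inequality, the minimum is at most $\eta/4$ with probability at least $3/4$. Each mistake has loss at least $1/2$, so the empirical error is then at most $\eta/2$. By the VC bound, with probability $11/12$ the true error exceeds the empirical error by at most $\eta/2$.
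\end{proof}

\section{Learning with the Optimal Number of Comparisons}\label{sec:optimal}

In this section we lower the exponent from order $\log(1/\epsilon)$ to order $\log\log(1/\epsilon)$, and then show that it can go no lower. Until Section~\ref{sec:lower}, a \emph{constant} is a quantity that depends only on $\ba$ and $\epsilon$.

\begin{theorem}\label{thm:main}
Let $\ba>1$. There are a constant $C_*$ and an integer $r\le\log_{\ba}\log\frac1\epsilon+O_\alpha(1)$ such that, under every product distribution, the class can be learned with separation $\alpha$
\begin{enumerate}
\item from $C_*n^r$ samples and comparisons, in time $C_*n^{O(r)}$; and
\item passively from $C_*n^r$ samples, with no bound on the running time.
\end{enumerate}
\end{theorem}

\noindent\textbf{High Level Description of the Algorithm and Analysis.}
We color the items at random with a constant number of colors, and carry out most of the thinning by discarding whole colors. The remaining thinning is used to express $T_\rho u$, approximately, through polynomials that are linear in each color. Fixing all but $r$ colors of such a polynomial according to random reference sets leaves a polynomial of degree at most $r$, which we call a \emph{slice}. The main step is to show that a constant number of slices nearly determine $T_\rho u$. The algorithm learns these slices and then fits a lookup table to their rounded values.

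We now define these objects. Fix a threshold problem with $b>\alpha a$, and let $u=\one[f>a]$. Put $\eta'=\eta/6$ and $K=\ln(8/\eta')$. Let $r$ be the least positive integer for which
\begin{equation}\label{eq:r}
\frac{\sqrt{\sigma^rK}}{(1-\sqrt\sigma)^2}<\frac\kappa4
\end{equation}
holds with $\sigma=\rho$. This $r$ obeys the bound in the theorem. Fix a rational $\sigma\in(\rho,1)$ for which \eqref{eq:r} still holds, and let $\tau=\rho/\sigma$. The constants $q,\Delta,t,\nu$ below will be chosen in that order, with $q>r$ and $\sigma q$ an integer.

Give each item an independent uniform color in $[q]$. For $C\subseteq[q]$, let $V_C$ be the set of items with colors in $C$. The letter $B$ denotes a subset of $[q]$ of size $\sigma q$, and $\E_B$ is the uniform average over these subsets. Define
\[
G_B(S)=(T_\tau u)(S\cap V_B).
\]
Call a set of items \emph{rainbow} if its colors are distinct. For $C\subseteq B$, let $W_{B,C}$ be the sum of the terms $\hat G_B(A)\chi_A$ over the rainbow sets $A$ whose set of colors is $C$.

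Let $Y^1,\dots,Y^t\sim\D$ be independent reference sets. A \emph{slice} is obtained from some $W_{B,C}$ by leaving at most $r$ colors of $C$ free, and fixing the items of each other color of $C$ as in one of the references. Different colors may use different references. There are at most $4^q(t+1)^q$ slices, and each is a polynomial of degree at most $r$.

Finally, let $\omega$ be uniform in $[0,1)$. The map $\rd$ clips a number to $[-1/\Delta,1/\Delta]$ and then rounds it down to the grid $\Delta(\mathbb Z+\omega)$. It takes a constant number of values, and
\begin{equation}\label{eq:round}
\E|\rd(W)-W|\le2\Delta\ \text{ if }\E W^2\le1,\qquad\qquad
\Pr_\omega[\rd(z)\ne\rd(z')]\le|z-z'|/\Delta.
\end{equation}

\begin{algorithm}[h]
\KwIn{Samples from $\D$, a comparison oracle, and landmarks with values $a<b$}
\KwOut{A classifier for $[a,b]$}
\begin{enumerate}
\item Draw the coloring, the references, and the shift $\omega$.
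\item For each slice $w$, draw $M=O(n^r)$ sets and estimate $w$ on each, using Claim~\ref{claim:eval}. Find a polynomial $\tilde w$ of degree at most $r$ that minimizes the sum of the absolute differences from these estimates.
\item Draw a constant number of further sets and find their labels. On input $S$, output the majority label among the labeled sets that have the same vector $(\rd(\tilde w))_w$ as $S$, breaking ties arbitrarily.
\end{enumerate}
\caption{A threshold learner with the optimal exponent.}\label{alg:slices}
\end{algorithm}

The analysis repeatedly simplifies a representation of the following kind.

\begin{definition}[system of order $j$]
A \emph{$C$-local variable} is a function of $S\cap V_C$ with values in the range of $\rd$; the set $C$ is part of its specification. A \emph{system of order $j$} consists of a list of local variables, each with $|C|\le j$, and, for each $B$, a function $Z_B\in[0,1]$ of the listed variables that have $C\subseteq B$. Its \emph{value} is $\E_B[Z_B]$. A \emph{hybrid} of a $C$-local variable is obtained by fixing some colors of $C$, possibly none, each according to a reference set. The other colors of $C$ are \emph{free}.
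\end{definition}

Once the references are given, a hybrid is a local variable on its free colors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the rounded slices nearly determine $T_\rho u$. By Claim~\ref{claim:start} below, the variables $\rd(W_{B,C})$ carry a system of order $q$ whose value $F_q$ satisfies $|F_q-T_\rho u|<\kappa/4$, except with probability $\eta'/4$.

Apply Claim~\ref{claim:descend} for $j=q,q-1,\dots,r+1$, each time with fresh references and with
\[
\zeta=\frac{\eta'}{4q},\qquad\lambda_j=\sqrt{\sigma^j(K+j-r)/2}.
\]
This gives systems with values $F_{q-1},\dots,F_r$. The number of variables stays constant, and so does the total number $t$ of references. The probability that $|F_j-F_{j-1}|\ge\lambda_j$ for some $j$ is at most $\sum_{i\ge1}2e^{-K-i}+q\zeta\le\eta'/2$. Moreover, by \eqref{eq:r},
\[
\sum_{j>r}\lambda_j\le\sqrt{\sigma^rK}\,\sum_{i\ge1}i\,\sigma^{i/2}<\frac\kappa4.
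\]
Thus $|F_r-T_\rho u|<\kappa/2$ except with probability $\eta'$ over $S$ and the choices in Step 1. Every variable in the last system is a rounded slice. By Lemma~\ref{lem:gap}, $\one[F_r\ge\kappa/2]$ is a function of the rounded slices with expected error at most $\eta'$.

For part 2, this classifier is a Boolean function of a constant number of polynomial threshold functions of degree $r$. Minimize the empirical error over all such functions. With $O(n^r)$ samples, the VC bound shows that this is an $\eta$-threshold learner.

For part 1, consider a slice $w$ of $W_{B,C}$. Over the choice of the references and of $S\sim\D$, the input to $W_{B,C}$ has the distribution of a sample from $\D$ on $V_C$. So by Claim~\ref{claim:eval}, each estimate in Step 2 has expected absolute error at most $2\nu$. Since $w$ itself is a candidate for $\tilde w$, the average of $|\tilde w-w|$ over the $M$ sets has expectation at most $4\nu$.

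Neither $w$ nor $\tilde w$ depends on $\omega$. By \eqref{eq:round}, the expected fraction of the $M$ sets on which $\rd(\tilde w)\ne\rd(w)$ is at most $4\nu/\Delta$. For fixed $w$ and $\omega$, the events $\{\rd(P)\ne\rd(w)\}$ with $\deg P\le r$ have VC dimension $O(n^r)$. So on a fresh set,
\[
\Pr[\rd(\tilde w(S))\ne\rd(w(S))]\le4\nu/\Delta+O\big(\sqrt{n^r/M}\big).
\]
Choose $\nu$ and $M=O(n^r)$ so that the sum over all slices is at most $\eta'$. Then the best function of the vector $(\rd(\tilde w))_w$ has expected error at most $2\eta'$. This vector takes a constant number of values, so a constant number of samples in Step 3 gives expected error at most $3\eta'=\eta/2$. By Markov's inequality, Algorithm~\ref{alg:slices} is an $\eta$-threshold learner. Step 2 consists of a constant number of linear programs of size $n^{O(r)}$. Both parts now follow from Theorem~\ref{thm:reduction}.
\end{proof}

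It remains to prove three claims. The first provides the initial system.

\begin{claim}\label{claim:start}
Let $Z_B$ be $\sum_{C\subseteq B}\rd(W_{B,C})$ clipped to $[0,1]$, and let $F_q=\E_B[Z_B]$. If $q$ is large enough and $\Delta$ is small enough, then $\Pr[|F_q-T_\rho u|\ge\kappa/4]\le\eta'/4$ over $S$ and the coloring.
\end{claim}

\begin{proof}
Fix $S$ and let the coloring vary. Each $S\cap V_B$ is distributed as $S_\sigma$, so $G_B(S)$ has mean $T_\sigma T_\tau u(S)=T_\rho u(S)$. For two color sets $B,B'$, the pairs $(\one[i\in V_B],\one[i\in V_{B'}])$ are independent across items, and each pair has correlation
\[
\varrho(B,B')=\frac{|B\cap B'|/q-\sigma^2}{\sigma(1-\sigma)}.
\]
Expand $T_\tau u$ on the subsets of $S$ in the $\sigma$-biased orthonormal basis, with coefficients $c_A$. The covariance of $G_B(S)$ and $G_{B'}(S)$ is $\sum_{A\ne\emptyset}c_A^2\varrho^{|A|}\le|\varrho|$. The hypergeometric variance formula gives $\E_{B,B'}\varrho^2=1/(q-1)$. Hence
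\[
\E\big(\E_BG_B-T_\rho u\big)^2\le(q-1)^{-1/2}.
\]

Next fix $B$ and condition on $V_B$. This determines $G_B=T_\tau u_B$, where $u_B(S)=u(S\cap V_B)$. The expansion of $G_B$ involves only sets $A\subseteq V_B$. The colors in $V_B$ are still independent and uniform in $B$, so such an $A$ fails to be rainbow with probability at most $|A|^2/(\sigma q)$. By orthogonality and Lemma~\ref{lem:damp},
\[
\E\Big(G_B-\sum_{C\subseteq B}W_{B,C}\Big)^2\le\sum_A\frac{|A|^2\tau^{|A|}}{\sigma q}\,\mu^\tau_A(u_B)\le\frac{\max_kk^2\tau^k}{\sigma q}.
\]
Orthogonality also gives $\E W_{B,C}^2\le1$. By \eqref{eq:round}, rounding adds at most $2^{q+1}\Delta$ to the expected absolute error. Clipping to $[0,1]$ cannot increase the distance from $G_B$. Altogether $\E|F_q-T_\rho u|\le O(q^{-1/4})+2^{q+1}\Delta$, and Markov's inequality finishes the proof.
\end{proof}

The second claim lowers the order of a system. It is the source of the double logarithm.

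\begin{claim}\label{claim:descend}
Consider a system of order $j\ge1$ with $N$ variables and value $F$, and let $\zeta,\lambda>0$. Let $\Gamma$ bound the number of values of $\rd$, and draw $t_0=\lceil N\ln\Gamma/\zeta^2\rceil$ references. The hybrids of the given variables with fewer than $j$ free colors carry a system of order $j-1$ whose value $F'$ satisfies
\[
\Pr[|F-F'|\ge\lambda]\le2\exp(-2\lambda^2/\sigma^j)+\zeta,
\]
where the probability is over $S$ and the references.
\end{claim}

\begin{proof}
For $|C|=j$, let $\xi_C$ be the tuple of all listed $C$-local variables, evaluated at $S$. Let $\xi$ be the tuple of all the $\xi_C$. Let $\LL_s$ be the tuple of all hybrids that have fewer than $j$ free colors and use only $Y^1,\dots,Y^s$. It includes the listed variables with fewer than $j$ colors. Let $\LL_s(C)$ be the part of $\LL_s$ whose free colors lie in $C$. We regard all of these as random variables depending on both $S$ and the references, and we use natural logarithms for the entropy $H$. Put
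\[
h_s(C)=H(\xi_C\mid\LL_s(C)).
\]
These numbers are nonnegative and nonincreasing in $s$, and $\sum_Ch_0(C)\le N\ln\Gamma$. So we can fix $s<t_0$ with
\begin{equation}\label{eq:drop}
\sum_C\big(h_s(C)-h_{s+1}(C)\big)\le\zeta^2.
\end{equation}

Fix $C$, and exchange $S$ with $Y^{s+1}$ on all colors outside $C$. Since $\D$ is a product distribution, this preserves the joint law of $S$ and the references. It leaves $\xi_C$ unchanged. It turns each member of $\LL_s$, and each member of $\xi_{C'}$ for $C'\ne C$, into a hybrid whose free colors form a proper subset of $C$. All these hybrids belong to $\LL_{s+1}(C)$. Therefore
\begin{equation}\label{eq:swap}
H\big(\xi_C\mid\LL_s,(\xi_{C'})_{C'\ne C}\big)\ge h_{s+1}(C).
\end{equation}

Let $\mathcal P$ be the true law of $(\LL_s,\xi)$. Define a second law $\mathcal Q$ by drawing $\LL_s$ as in $\mathcal P$, and then drawing the $\xi_C$ independently, each from its true conditional law given $\LL_s(C)$. By the chain rule, \eqref{eq:swap}, and \eqref{eq:drop},
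\[
\mathrm{KL}(\mathcal P\,\|\,\mathcal Q)=\sum_Ch_s(C)-H(\xi\mid\LL_s)\le\sum_C\big(h_s(C)-h_{s+1}(C)\big)\le\zeta^2.
\]
By Pinsker's inequality, the two laws are within $\zeta$ in total variation.

Each $Z_B$ is a function of $(\LL_s,\xi)$. Define $Z'_B=\E_{\mathcal Q}[Z_B\mid\LL_s]$ and $F'=\E_B[Z'_B]$. The function $Z_B$ reads only variables whose colors lie in $B$, and under $\mathcal Q$ the conditional law of $\xi_C$ depends only on $\LL_s(C)$. So $Z'_B$ reads only hybrids whose free colors lie in $B$, and we have a system of order $j-1$.

Under $\mathcal Q$ and given $\LL_s$, the $\xi_C$ are independent and $F$ has mean $F'$. The function $Z_B$ reads $\xi_C$ only if $C\subseteq B$, which holds for at most a $\sigma^j$ fraction of the sets $B$. Lemma~\ref{lem:read} gives $\Pr_{\mathcal Q}[|F-F'|\ge\lambda]\le2\exp(-2\lambda^2/\sigma^j)$. Passing to $\mathcal P$ adds at most $\zeta$.
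\end{proof}

The last claim shows how to evaluate $W_{B,C}$ with the oracle.

\begin{claim}\label{claim:eval}
For every $\nu\in(0,1)$, there is a procedure that, given $X\sim\D$, uses $O_{q,\nu}(1)$ samples and comparisons and returns $y$ with $\E|y-W_{B,C}(X)|\le2\nu$. It reads only $X\cap V_C$.
\end{claim}

\begin{proof}
For $C'\subseteq C$, form a set $X^{C'}$ as follows. Start from a fresh sample. For each item of $V_{C'}$, independently with probability $\nu$, overwrite its membership with its membership in $X$. Given $X$, the mean of $\chi_A(X^{C'})$ is $\nu^{|A|}\chi_A(X)$ if $A\subseteq V_{C'}$, and zero otherwise. By inclusion--exclusion,
\[
\nu^{-|C|}\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\,\E\big[G_B(X^{C'})\mid X\big]
=\sum_{A\text{ with color set }C}\nu^{|A|-|C|}\hat G_B(A)\chi_A(X).
\]
The rainbow terms on the right sum to $W_{B,C}(X)$. Every other term carries a factor of at most $\nu$, so together these have $L_2$ norm at most $\nu$. Each expectation on the left is the mean of the bit $u((X^{C'}\cap V_B)_\tau)$, which costs one sample and one comparison with a landmark. Averaging $O_{q,\nu}(1)$ such bits estimates the left side with expected error at most $\nu$.
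\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:main} is optimal up to lower-order terms. The bounds hold for every algorithm that succeeds with probability at least $1/2$, even if it knows $\D$ and compares arbitrary sets adaptively.

\begin{theorem}\label{thm:lower}
Let $\ba>1$, let $r\ge2$ be an integer with $8r^2\ba^{\,r+1}\le\log\frac1\epsilon$, and let $n\ge2\ba^2r^4$. There is a product distribution under which learning the class with separation $\alpha$ requires at least $\epsilon^2\big(n/(\ba r^2)\big)^r-1$ comparisons.
\end{theorem}

The largest admissible $r$ is $\log_{\ba}\log\frac1\epsilon-O_\alpha(\log\log\log\frac1\epsilon)$. For $\epsilon=1/n$ and any constant $\alpha$, the bound is $n^{\Omega(\log\log n)}$.

We use the following claim. Let $G$ be a random $r$-uniform hypergraph on $[n]$ with independent edges. Let $f_G$ be a valuation such that $f_G(S)$ depends only on $S$ and the edges inside it. Let $\D$ include every item with probability $p$. Call a pair $(S,S')$ \emph{$\pi_0$-ambiguous} if each of the events $\alpha f_G(S)<f_G(S')$ and $\alpha f_G(S')<f_G(S)$ has probability at least $\pi_0$ over $G$.

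\begin{claim}\label{claim:count}
If a random pair is $\pi_0$-ambiguous with probability at least $\pi_1$, and $\epsilon\le\pi_0\pi_1/2$, then learning the functions $f_G$ requires at least $\epsilon^2p^{-r}-1$ comparisons.
\end{claim}

\begin{proof}
Fix a comparator. Its error has expectation at least $\pi_0\pi_1\ge2\epsilon$ over $G$. This error is an average, over pairs $(S,S')$, of indicators that read only the edges inside $S$ or inside $S'$. A given edge is read with probability at most $2p^r$. By Lemma~\ref{lem:read}, the error is at most $\epsilon$ with probability at most $\exp(-\epsilon^2p^{-r})$.

Now fix the samples and coins of an algorithm that makes $Q$ comparisons. They are independent of $G$, and they leave at most $2^Q$ possible outputs. So $2^Q\exp(-\epsilon^2p^{-r})\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a set \emph{independent} if it contains no edge of $G$. In the subadditive case, let $f_G(S)$ be the least number of independent sets that cover $S$. In the XOS case, let $f_G(S)$ be the least total weight of a fractional cover of $S$ by independent sets. By linear programming duality, this is the maximum of $\sum_{i\in S}w_i$ over the vectors $w\ge0$ that give every independent set weight at most one, so it is XOS. Both functions depend only on the edges inside $S$.

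Let $s=r^2$, $j=\lfloor\ba s\rfloor$, and $p=j/n$. Choose the edge probability so that a given set of size $s$ is independent with probability $2^{-j-1}$.

Consider a set $S$ of size $j$. By a union bound, with probability at least $1/2$ it has no independent subset of size $s$. In that case $f_G(S)\ge j/(s-1)>\ba$. This implies $f_G(S)>\alpha$, because in the subadditive case $f_G(S)$ is an integer. On the other hand,
\[
\binom jr\Big/\binom sr\le\Big(\frac j{s-r}\Big)^r\le\ba^{\,r}(1-1/r)^{-r}\le4\ba^{\,r}.
\]
So with probability at least $2^{-4(j+1)\ba^r}$, the set $S$ is independent and $f_G(S)=1$. Disjoint sets have independent values. Hence every pair of disjoint sets of size $j$ is $\pi_0$-ambiguous, with $\pi_0=2^{-4(j+1)\ba^r-1}$.

The mode of $|S|$ is $j$, and its variance is at most $j$. By Chebyshev's inequality, $\Pr[|S|=j]\ge1/(7\sqrt j)$. Two random sets of size $j$ are disjoint with probability at least $1-j^2/n\ge1/2$. So we may take $\pi_1=1/(100j)$. Since $j\ge4$,
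\[
\log\frac2{\pi_0\pi_1}=4(j+1)\ba^{\,r}+2+\log(100j)\le8j\ba^{\,r}\le\log\frac1\epsilon,
\]
and Claim~\ref{claim:count} applies.
\end{proof}

The same argument shows that separation $2$ is a sharp threshold for subadditive functions.

\begin{theorem}\label{thm:two}
Let $\alpha<2$ and $\epsilon=1/36$. There is a product distribution under which learning subadditive functions with separation $\alpha$ requires $2^{\Omega(n^{1/4})}$ comparisons.
\end{theorem}

\begin{proof}
For $S\ne\emptyset$, let $f_G(S)=1$ if $S$ is independent and $f_G(S)=2$ otherwise. This function is monotone and subadditive. Take $r=\lfloor n^{1/4}/20\rfloor$, $j=100r^2$, and $p=j/n$. Choose the edge probability so that a given set of size $j$ is independent with probability $1/2$.

With probability at least $3/4$, the size of $S\sim\D$ is within $20r$ of $j$. In that case $\binom{|S|}r/\binom jr$ is a product of $r$ factors in $[1-\frac1{4r},1+\frac1{4r}]$, so it lies in $[3/4,4/3]$. Such a set is independent with probability between $1/3$ and $2/3$. Two disjoint such sets therefore form a $\frac19$-ambiguous pair. A random pair is of this kind with probability at least $9/16-j^2/n\ge1/2$. Now apply Claim~\ref{claim:count}.
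\end{proof}

\section{Application to the Uniform Distribution}\label{sec:uniform}

The hard distributions above contain each item with small probability. When $\D$ is uniform, the exponent of $n$ need not depend on $\epsilon$ at all.

\subsection{Constant Separation in Polynomial Time}

\begin{theorem}\label{thm:seven}
Under the uniform distribution, a passive algorithm learns subadditive functions with separation $7$ from $\mathrm{poly}(1/\epsilon)\log n$ samples, in time $\mathrm{poly}(1/\epsilon)\,n\log n$.
\end{theorem}

The proof rests on the fact that six low sets cover all but a few items, and that these few items are easy to find.

\begin{lemma}\label{lem:cover}
Let $f$ be subadditive, and suppose that $L=\{S:f(S)\le a\}$ has uniform probability at least $\eta$, for any $\eta\in(0,1)$. Let $\beta_i=1-2\Pr[i\in S\mid S\in L]$ and $k=2\ln(1/\eta)$. Then $0\le\beta_i\le1$ and $\sum_i\beta_i^2\le k$. Moreover, there is a set $J$ with
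\[
f([n]\setminus J)\le6a\qquad\text{and}\qquad\sum_{i\in J}\ln(e/\beta_i)\le k.
\]
\end{lemma}

\begin{proof}
The uniform distribution on $L$ has divergence at most $\ln(1/\eta)$ from $\D$. Subadditivity of entropy and Pinsker's inequality give $\sum_i\beta_i^2/2\le\ln(1/\eta)$.

The family $L$ is closed under taking subsets. By Harris's inequality and Strassen's theorem, there is a coupling $X\subseteq U$ in which $X$ is uniform on $L$ and $U\sim\D$. It has $\Pr[i\in U\setminus X]=\beta_i/2$. Draw $U$, and apply this coupling both to $U$ and to its complement. We obtain two members of $L$ whose union misses $i$ with probability $\beta_i$.

Do this three times independently, and let $J$ be the set of items missed by all six sets. Then $f([n]\setminus J)\le6a$ and $\Pr[i\in J]=\beta_i^3$. Since $z\ln(e/z)\le1$ on $(0,1]$, the expectation of $\sum_{i\in J}\ln(e/\beta_i)$ is at most $\sum_i\beta_i^2\le k$.
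\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
We give a threshold learner for $b>7a$. Suppose first that $L$ has probability at least $\eta/2$, and apply Lemma~\ref{lem:cover} with $k=2\ln(2/\eta)$. Since $f(S\cap J)\le f(S)\le f(S\cap J)+6a$, the classifier $\one[f(S\cap J)>a]$ has no error.

Using the samples with label $0$, compute estimates $\hat\beta_i\le1$. With $\mathrm{poly}(1/\eta)\log n$ samples, all are within $e^{-k}$ of the true values with probability $3/4$. Let $R=\{i:\hat\beta_i\ge(e-1)e^{-k}\}$. Every $i\in R$ has $\hat\beta_i\le e\beta_i$. Every $i\in J$ has $\beta_i\ge e^{1-k}$, so it lies in $R$ and has $\hat\beta_i\ge\beta_i/e$. Therefore $J$ appears in the list of all $J'\subseteq R$ with $\sum_{i\in J'}\ln(e/\hat\beta_i)\le2k$. The length of this list is at most
\[
e^{4k}\prod_{i\in R}\big(1+\hat\beta_i^2/e^2\big)\le e^{4k}\exp\Big(\sum_i\beta_i^2\Big)\le e^{5k}.
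\]
The list is closed under subsets, so we can enumerate it starting from the empty set. We stop after $e^{5k}$ members in any case.

Each listed set has at most $2k$ items. On $\mathrm{poly}(1/\eta)$ fresh samples, minimize the empirical error over all Boolean functions of $S\cap J'$ and all listed $J'$. With probability $3/4$ the error is within $\eta/2$ of the best such function. This suffices also when $L$ has probability below $\eta/2$, since the constant $1$ is always a candidate. Now apply Theorem~\ref{thm:reduction}.
\end{proof}

\subsection{Smaller Separations}

With quasi-polynomial dependence on $1/\epsilon$, we recover the separations of Section~\ref{sec:framework}. The idea is to run the linear program of Claim~\ref{claim:lp} on the influential items only. The proof is in Appendix~\ref{app:uniform}.

\begin{theorem}\label{thm:uniform}
Let $\gamma\in(0,1]$ and $d=\frac1\gamma\log\frac1{\gamma\epsilon}$. Under the uniform distribution, a passive algorithm learns XOS functions with separation $1+\gamma$ from $2^{O(d^2)}\log n$ samples, in time $2^{O(d^2)}n\log n$. For $\gamma=1$, the same holds for subadditive functions.
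\end{theorem}

If $f$ has range in $[0,1]$, then $f(S)+\beta<f(S')$ implies $(1+\beta)f(S)<f(S')$. Taking $\gamma=\beta$ therefore gives the additive guarantee in Table~\ref{tab:uniform}.

\subsection{Learning from Values}

In the PMAC model the learner sees pairs $(S,f(S))$ and must output $h$ such that $h(S)\le f(S)\le\alpha h(S)$ with probability at least $1-\epsilon$. Our threshold learners give the following, which is also proved in Appendix~\ref{app:uniform}.

\begin{cor}\label{cor:pmac}
Let $\gamma\in(0,1]$. Under the uniform distribution, with success probability $2/3$, one can PMAC-learn
\begin{enumerate}
\item subadditive functions with factor $7+\gamma$ in time $\tilde O(n)\,\mathrm{poly}(1/\gamma\epsilon)$;
\item subadditive functions with factor $2+\gamma$ in time $\tilde O(n)\,2^{O(\log^2(1/\gamma\epsilon))}$;
\item XOS functions with factor $1+\gamma$ in time $\tilde O(n)\,2^{O(\gamma^{-2}\log^2(1/\gamma\epsilon))}$.
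\end{enumerate}
\end{cor}

\section{Conclusion}

Under product distributions, comparisons suffice to learn every monotone subadditive function with separation $2$, and every XOS function with any constant separation above $1$. For each such separation we determined the exponent of $n$ in the number of comparisons, up to lower-order terms. Our proofs rely on the independence of the items, and they do not address the distribution-free separation for submodular functions, about which \cite{BVW} also asks.

Three questions remain. First, the constant $C_*$ in Theorem~\ref{thm:main} comes from many rounds of Claim~\ref{claim:descend} and is far too large for practical use. Can it be made polynomial in $1/\epsilon$? Second, our efficient passive algorithm has exponent $O(\log(1/\epsilon))$, although exponent $O(\log\log(1/\epsilon))$ suffices for the number of samples. Is this gap inherent? Third, under the uniform distribution, can separation $2$ be reached in fully polynomial time?

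\appendix
\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:damp}]
Write $u=\sum_Ac_A\prod_{i\in A}(x_i-\rho p_i)$. The operator $T_\rho$ sends the product indexed by $A$ to $\rho^{|A|}\chi_A$. Hence
\[
\mu_A(T_\rho u)=c_A^2\prod_{i\in A}\rho^2p_i(1-p_i)\le\rho^{|A|}c_A^2\prod_{i\in A}\rho p_i(1-\rho p_i)=\rho^{|A|}\mu^\rho_A(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Let $\mathcal E$ be one of the two events, and assume that it has positive probability. Let $K_I$ be the divergence of the law of $(\xi_i)_{i\in I}$ given $\mathcal E$ from its unconditional law. Then $K_{[N]}=\ln(1/\Pr[\mathcal E])$. The chain rule gives $K_{[N]}=\sum_ik_i$, where $k_i\ge0$ is the expected divergence of $\xi_i$ given $\mathcal E$ and $\xi_1,\dots,\xi_{i-1}$. By independence and convexity of divergence, $K_I\le\sum_{i\in I}k_i$. So $\E_BK_{I(B)}\le\pi K_{[N]}$. By the inequalities of Pinsker and Jensen,
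\[
\lambda\le\big|\E[F\mid\mathcal E]-\E F\big|\le\E_B\sqrt{K_{I(B)}/2}\le\sqrt{\pi K_{[N]}/2}.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:uniform}}\label{app:uniform}

The \emph{influence} of item $i$ on a Boolean function is the probability that changing the membership of $i$ changes the function. We use three standard facts about a monotone $u:2^{[n]}\to\{0,1\}$; see \cite{OD}.
\begin{enumerate}
\item Under bias $p$, the influences sum to the derivative of $\E u$ with respect to $p$ (Margulis--Russo).
\item Under bias $p\in[1/4,1/2]$, if item $i$ has influence $I_i$, then the total mass of $u$ on the sets $A\ni i$ with $|A|\le d$ is at most $c^dI_i^{3/2}$, for an absolute constant $c$ (hypercontractivity).
\item Under the uniform distribution, the influence of $i$ equals $\E[u\mid i\in S]-\E[u\mid i\notin S]$, and the squared influences sum to at most $1$.
\end{enumerate}

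\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Here $\rho=1/(1+\gamma)\ge1/2$ and $\kappa\ge\gamma/16$. Fix a threshold problem with $b>(1+\gamma)a$, let $u=\one[f>a]$, and put $\zeta=(\kappa\eta/80)^2$.

We first find a good polynomial on few items. By the first fact, there is $\rho'\in[\rho,(1+\rho)/2]$ such that the influences $I_i$ of $u$ under bias $\rho'/2$ sum to at most $8/\gamma$. By monotonicity, $g=T_{\rho'}u$ still satisfies the conclusion of Lemma~\ref{lem:gap}. Choose $d'=O(d)$ with $((1+\rho)/2)^{d'}\le\zeta/2$, and define $\theta$ by $8c^{d'}\sqrt\theta/\gamma=\zeta/2$. The set $J=\{i:I_i\ge\theta\}$ has size at most $J_0=8/(\gamma\theta)=2^{O(d)}$. Let $P$ consist of the terms of $g$ with $A\subseteq J$ and $|A|\le d'$. By Lemma~\ref{lem:damp} and the second fact,
\[
\E(g-P)^2\le\frac\zeta2+c^{d'}\sum_{i\notin J}I_i^{3/2}\le\zeta.
\]

The learner cannot find $J$, because it is defined under a different bias. Instead, the learner estimates the uniform influences on $\one[f>a]$ and $\one[f\ge b]$ to within $\theta'/3$, where $\theta'=\zeta/J_0$. By the third fact, $2^{O(d)}\log n$ samples suffice for this with probability $5/6$. Let $R$ be the set of items for which either estimate is at least $2\theta'/3$. Then $|R|\le18/\theta'^2$, and both influences of every item outside $R$ are below $\theta'$. (If $R$ is larger than this, the learner stops.)

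Obtain $S^*$ from $S$ by resampling the items of $J\setminus R$, and let $P'(S)=\E[P(S^*)\mid S]$. This is a polynomial of degree at most $d'$ in the items of $R$. Resampling one item at a time shows that $S$ and $S^*$ have the same label, or both have none, except with probability $2J_0\theta'=2\zeta$. When they agree, the loss of the prediction $P(S^*)/\kappa$ at $S$ is at most $|P-g|(S^*)/\kappa$. Otherwise it is at most $(2+|P-g|(S^*))/\kappa$. The loss is convex, so $P'/\kappa$ has expected loss at most $(\sqrt\zeta+4\zeta)/\kappa\le\eta/16$.

Apply Claim~\ref{claim:lp} to the $2^{O(d^2)}$ monomials of degree at most $d'$ on $R$, and then apply Theorem~\ref{thm:reduction}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pmac}]
Let $\alpha$ be $7$, $2$, or $1+\gamma$, respectively. We obtain factor $(1+\gamma)\alpha$ and error $O(\epsilon)$; rescaling $\gamma$ and $\epsilon$ gives the statement. Divide the values into the cell $\{0\}$ and the cells $[\theta_z,\theta_{z+1})$, where $\theta_z=(1+\gamma)^z$ for $z\in\mathbb Z$.

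Only a few cells matter. Let $a$ be the smallest value with $\Pr[f\le a]\ge\epsilon$, and take $J$ from Lemma~\ref{lem:cover}, so that $|J|\le2\ln(1/\epsilon)$. Let $v(S)$ be the largest of $a$ and the values $f(\{i\})$ for $i\in S\cap J$. Whenever $f(S)\ge a$, we have $v(S)\le f(S)\le(6+|J|)v(S)$. The function $v$ takes at most $|J|+1$ values. So some $s=O(\gamma^{-1}\log^2(1/\epsilon))$ cells contain $f(S)$ with probability at least $1-\epsilon$. After $M=\lceil s/\epsilon\rceil$ samples, the unseen cells have expected probability at most $\epsilon+s/M\le2\epsilon$.

For each nonzero cell $z$ that was seen, learn a classifier $h_z$ with error $O(\epsilon/M)$ for the labels $0$ on $\{f<\theta_z/\alpha\}$ and $1$ on $\{f\ge\theta_z\}$. Since $f$ takes finitely many values, this is a threshold problem with a gap exceeding $\alpha$. We solve it with the threshold learners of Theorems~\ref{thm:seven} and~\ref{thm:uniform}, repeated and tested as in Algorithm~\ref{alg:landmarks}. On input $S$, output $\theta_z/\alpha$ for the largest $z$ with $h_z(S)=1$, or output $0$ if there is none.

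Except with probability $O(\epsilon)$, the cell of $S$ was seen and no $h_z$ errs on $S$. In that case, if $f(S)=0$ then the output is $0$. Otherwise the chosen $z$ satisfies $\theta_z/\alpha\le f(S)<\theta_{z+1}$, as required.
\end{proof}

\end{document}
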